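# On the Undecidability of Synchronization by Strong Coupling over Jointly Connected Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several sufficient conditions ensure that strong coupling synchronizes unstable linear or Lipschitz nonlinear systems over jointly connected switching topologies. We show that no exact algorithmic test exists, even when the graphs are the only input and each is an unweighted, undirected union of equal cliques. For five graphs, identity inner coupling, and explicit fixed values of the Lipschitz constant, dwell time and connectivity window, it is undecidable whether all large coupling strengths synchronize the network under all admissible switching signals. For three graphs and one fixed unstable scalar agent, it is undecidable whether some admissible signal and coupling strength synchronize the network. In these two settings, the coupling strength at which synchronization is respectively lost or gained has no computable bound in the number of nodes. For two undirected graphs, we give explicit necessary and sufficient conditions for synchronization at large coupling.

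**Index Terms**—Synchronization, switching topology, joint connectivity, coupling strength, undecidability.

## I. Introduction

Whether coupled systems synchronize depends on their self-dynamics, on the coupling strength and on the communication topology. When the topology switches, joint connectivity suffices for integrators [2], [3]. Over undirected graphs it also suffices for controllable, marginally stable linear systems with a suitable gain [4]. Unstable agents are harder to synchronize, because the components of a disconnected graph drift apart however strong the coupling is.

For such agents, the literature offers sufficient conditions. Yang et al. [5] bound the admissible Lipschitz constant in terms of the network parameters. Wang, Zhu and Feng [6] bound the admissible instability of linear agents using products of projections onto Laplacian kernels, and Chen, Liu and Huang [7] treat the leader-following case. Koo, Lee and Shim [8] note that high gain does not in general give arbitrary decay rates under joint connectivity.

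Our starting point is the work of Qin, Ma, Yu and Wang [1]. They treat linear and Lipschitz systems together by splitting the complement of the synchronization manifold into subspaces. They give a procedure for checking a sufficient condition [1, Algorithm 1]. They also conclude that sufficiently strong coupling synchronizes Lipschitz systems, under a boundedness hypothesis on the splitting [1, Assumption 4 and Corollary 1]. This suggests two questions. Can that hypothesis be replaced by an exact test on the graphs? How large is "sufficiently strong"?

For consensus iterations with stochastic matrices, exact tests do exist. Convergence under every switching sequence is decidable [9], and so is convergence under some sequence [10]. For general matrices, boundedness of products [11] and the existence of a zero product [12], [14] are undecidable, and the lower spectral radius cannot be approximated [13]. Uniform stability of continuous-time switched linear systems has recently been shown undecidable as well [15]. These results do not settle our questions. Our matrices are symmetric Laplacians with unit weights, the signal must be jointly connected, and the coupling strength is a free variable. To our knowledge, decidability has not been studied in this setting.

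The contributions are as follows.

1. With five graphs, Lipschitz constant $\ln 10$, dwell time $7$ and connectivity window $16$, it is undecidable whether strong coupling synchronizes under all admissible signals (Theorem 1). Every checkable sufficient condition therefore misses some networks. A network can also synchronize over an uncomputably long interval of coupling strengths and still fail at all large ones (Corollary 1).

2. With three graphs, dwell time $1$ and window $4$, no algorithm distinguishes two extreme cases (Theorem 2). In the first, one periodic signal synchronizes every stabilizable linear system with a suitable gain. In the second, no signal and coupling strength synchronize a certain fixed scalar system. The least coupling that works in the first case has no computable bound (Corollary 2).

3. With two undirected graphs, both large-coupling problems reduce to one inequality each (Theorem 3). Three is thus the least number of graphs for which the design problem below is undecidable.

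Section II formulates the problems and Section III collects technical lemmas. Section IV constructs the networks. The main results are stated in Section V and proved in Section VI, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^{\mathrm T}/N$. Empty products equal $I$.

## II. Graph Theory and Problem Formulation

### A. Graph and Matrix Theory Notions

Let $\mathcal G_1,\dots,\mathcal G_Q$ be undirected graphs on the same $N$ nodes, with adjacency entries $a^q_{ij}\in\{0,1\}$ and Laplacians $L_q$. Throughout, each graph is disconnected and their union is connected. Let $P_q$ be the orthogonal projection onto $\mathrm{Ker}(L_q)$, which averages over each component. The projection $M_\sigma$ of [1] is $(I-P_\sigma)\otimes I_n$.

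**Definition 1.** The graphs form a *cluster family* if each is a disjoint union of complete graphs of one common order $\kappa$. In that case $L_q=\kappa(I-P_q)$.

A switching signal $\sigma$ takes the value, or *mode*, $q_k$ on $[t_{k-1},t_k)$, where $t_0=0$ and $q_{k+1}\ne q_k$. Put $\tau_k=t_k-t_{k-1}$.

**Assumption 1** (cf. [1]). Every $\tau_k\ge T_{\min}$, and the union of the graphs active during $[t,t+T)$ is connected for every $t\ge0$.

Signals satisfying Assumption 1 are called *admissible*. They form the set $\Sigma(T_{\min},T)$.

### B. System Model and Problems of Interest

We consider the linear systems

$$\dot x_i=Ax_i+\phi BK\sum_j a_{ij}^{\sigma(t)}(x_j-x_i)\tag{1}$$

and the nonlinear systems with identity inner coupling

$$\dot x_i=f(x_i)+\phi\sum_j a_{ij}^{\sigma(t)}(x_j-x_i).\tag{2}$$

Here $x_i\in\mathbb R^n$, $\phi>0$, and $f$ is $\rho$-Lipschitz with $\rho>0$. Both models contain the network of scalar agents

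$$\dot x=(\rho I-\phi L_{\sigma(t)})x.\tag{3}$$

The synchronization error is $\tilde x=((I-J)\otimes I_n)x$. A network *synchronizes* if $\tilde x(t)\to0$ for all initial states.

**Definition 2.** Given $\rho,T_{\min},T$, a coupling strength $\phi$ is *robustly synchronizing* if there are $C,\lambda>0$ such that

$$\|\tilde x(t)\|\le Ce^{-\lambda t}\|\tilde x(0)\|$$

for all solutions of (2), all $n$, all $\rho$-Lipschitz $f$ and all admissible $\sigma$.

In the following problems $\rho,T_{\min},T$ are fixed, and the input is the list of graphs.

**Problem 1** (verification). Is every sufficiently large $\phi$ robustly synchronizing?

**Problem 2** (design). Is there a periodic admissible $\sigma$ under which (3) synchronizes for every sufficiently large $\phi$?

## III. Technical Lemmas

Lemmas 2, 3 and 5 are proved in the Appendices. Let $\Psi(t)$ be the transition matrix of $\dot x=-\phi L_{\sigma(t)}x$ from time $0$.

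**Lemma 1.** For a cluster family, put $\epsilon_k=e^{-\kappa\phi\tau_k}$. Form $\mathcal I=\{k_1<\dots<k_r\}$ from $\{1,\dots,\ell\}$ by deleting each $k$ independently with probability $\epsilon_k$. Then

$$\Psi(t_\ell)=\mathbb E\big[P_{q_{k_r}}\cdots P_{q_{k_1}}\big].$$

This follows by multiplying out the factors $e^{-\phi\tau_kL_{q_k}}=(1-\epsilon_k)P_{q_k}+\epsilon_kI$.

We next build graphs whose kernels have a prescribed relative position. Let $Q\ge3$. For $p\neq q$ let $R_{pq}=R_{qp}^{\mathrm T}\in\mathbb Q^{d\times d}$ satisfy

$$\sum_{p<q}\sum_{a,b}|(R_{pq})_{ab}|<1,\tag{4}$$

and set $R_{qq}=I$. Let $z=(z_1,\dots,z_Q)$ with $z_q\in\{\pm1\}^d$. Let $y$ consist of one sign $y_{pq}=y_{qp}$ for each pair of distinct modes. Put

$$\mu(z)=1+\sum_{p<q}z_p^{\mathrm T}R_{pq}z_q>0,$$

and let $D$ be a common denominator of the entries of the $R_{pq}$.

Take $D\mu(z)$ nodes with label $(z,y)$. Join two nodes in $\mathcal G_q$ when they agree in $z_q$ and in every $y_{pq}$, $p\ne q$. Functions of the label are regarded as vectors in $\mathbb R^N$. For $u\in\mathbb R^d$, define $U_qu=N^{-1/2}u^{\mathrm T}z_q$.

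**Lemma 2.** These graphs form a cluster family with $\kappa\ge2^{d(Q-1)}$, and the following hold.

1. Any two of the graphs have a disconnected union, and any three have a connected union.
2. $U_q$ is an isometry from $\mathbb R^d$ into $\mathbf 1^\perp$, and $P_qU_p=U_qR_{qp}$.
3. $P_ry_{pq}=y_{pq}$ if $r\in\{p,q\}$, and $P_ry_{pq}=0$ otherwise.
4. A product of projections that involves at least three modes and has leftmost factor $P_q$ maps $\mathbf 1^\perp$ into $\mathrm{Ran}(U_q)$.

When the data are nonnegative, one solution of (3) bounds every Lipschitz system. Let $h^0\in\mathbb R^N$ be the sum of all the signs in the label.

**Lemma 3.** If all $R_{pq}$ are entrywise nonnegative, every solution of (2) over these graphs satisfies

$$\|\tilde x(t)\|\le2N^{3/2}e^{\rho t}\|\Psi(t)h^0\|\,\|\tilde x(0)\|.$$

We use two sources of undecidability. The first is emptiness of probabilistic automata.

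**Lemma 4** ([16, Theorem 1(c)], transposed). Given column-stochastic $M_1,M_2\in\mathbb Q^{18\times18}$, a rational probability vector $\pi$ and a standard basis vector $\eta$, it is undecidable whether some product $W$ of $M_1$ and $M_2$ satisfies $18\eta^{\mathrm T}W\pi>1$.

Such a product is called *accepted*. We allow the empty product. This keeps the problem undecidable, since nonempty products can be tested by starting from $M_1\pi$ and $M_2\pi$.

The second source is a version of Mihailova's theorem [17, Ch. IV] with positive definite generators. Its proof adapts the encoding of relators by conjugation that Belk and McGrail use for quandles [18].

**Lemma 5.** There are finitely many matrices $G_j\in SL_4(\mathbb Z)$ and a computable sequence of symmetric matrices $g_*\in SL_4(\mathbb Z)$ for which it is undecidable whether $g_*$ lies in the group $\mathcal H$ generated by the $G_j^{\mathrm T}G_j$. The diagonal entries of $g_*^2$ and of all elements of $\mathcal H$ are congruent to $1$ modulo $4$.

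## IV. Evolution of Systems over Two Families of Topologies

### A. Five Graphs from an Automaton

Fix $\rho=\ln10$, $T_{\min}=7$, $T=16$ and $\delta=10^{-8}$. Take an instance of Lemma 4. Following Blondel and Tsitsiklis [11], add the reset matrix $M_3=18\pi\eta^{\mathrm T}$.

Let $\ell_*$ be the least length of an accepted product, and put $\gamma=18^{1/(\ell_*+1)}$. If no product is accepted, put $\ell_*=\infty$ and $\gamma=1$. For products $W_j$ of $M_1,M_2$,

$$W_rM_3\cdots W_1M_3W_0=18W_r\pi\eta^{\mathrm T}W_0\prod_{j=1}^{r-1}(18\eta^{\mathrm T}W_j\pi).$$

Each scalar factor is at most $18$, and exceeds $1$ only if $W_j$ has length at least $\ell_*$. Hence a product of $k$ matrices from $\{M_1,M_2,M_3\}$ has entries at most $18\gamma^k$ and norm at most $18^2\gamma^k$.

Divide the modes into two *types*, the spokes $1,2,3$ and the hubs $4,5$. For distinct spokes $i,j$, put

$$X^4_{ij}=\begin{bmatrix}0&M_j^{\mathrm T}\\M_i&0\end{bmatrix},\qquad X^5_{ij}=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

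For a hub $p$, let $E^p_i$ be a column of three $36\times36$ blocks indexed modulo $3$. Block $i$ is $I$, block $i-1$ is $X^p_{i-1,i}$, and the remaining block is zero. Since $X^p_{ji}=(X^p_{ij})^{\mathrm T}$, we have $(E^p_i)^{\mathrm T}E^p_j=X^p_{ij}$ whenever $i\ne j$.

Set $C_{pi}=C_{ip}^{\mathrm T}=[E_i^p\ \ 0]\in\mathbb Q^{108\times108}$. For distinct modes of the same type, set $C_{pq}=0$. For spokes with $i\ne j$ and $j\ne k$,

$$C_{k5}C_{5j}C_{j4}C_{4i}=\mathrm{diag}\{M_j,M_i^{\mathrm T},0\}.\tag{5}$$

All entries lie in $[0,18]$, so $R_{pq}=\delta C_{pq}$ satisfies (4). Lemma 2 now provides five graphs.

Let $p_1,\dots,p_r$ be a mode sequence in which terms at distance $1$ or $2$ are distinct. Then

$$\|C_{p_rp_{r-1}}\cdots C_{p_2p_1}\|\le c_0\gamma^r,\qquad c_0=10^{23}.\tag{6}$$

Indeed, the product vanishes unless spokes and hubs alternate, and then successive hubs alternate too. The product therefore consists of blocks (5) and at most three further factors at each end. Each further factor has norm below $2000$.

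**Lemma 6.** For these graphs, every $\phi\ge1$ with $\gamma(1-\frac12e^{-9\kappa\phi})<1$ is robustly synchronizing.

*Proof.* By Lemma 2, an admissible signal shows three modes in every window of length $16$. Thus $\tau_k+\tau_{k+1}<16$, which gives $7\le\tau_k<9$ and $t_\ell\le8\ell+1$. Three consecutive intervals last at least $21$, so their modes are distinct.

Put $\epsilon=e^{-\kappa\phi}<10^{-20}$, so that $\epsilon^9\le\epsilon_k\le\epsilon^7$. Since every $\|R_{pq}\|\le1$, Lemmas 1 and 2 give

$$\|\Psi(t_\ell)U_p\|\le\sum_{\mathcal I}\Pr(\mathcal I)\|R_{\mathcal I}\|,\qquad R_{\mathcal I}=R_{q_{k_r}q_{k_{r-1}}}\cdots R_{q_{k_2}q_{k_1}}.$$

Call $\mathcal I$ *viable* if any two successive elements at distance $1$ or $2$ carry modes of different types. If $\mathcal I$ is not viable, then $R_{\mathcal I}=0$.

A set $\mathcal I$ that omits $g$ indices consists of at most $g+1$ runs of consecutive integers. Applying (6) to each run gives

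$$\|R_{\mathcal I}\|\le(c_0/\delta)^{g+1}\gamma^\ell\delta^{\ell-g}.$$

Also $\Pr(\mathcal I)\le(1-\epsilon^9)^{\ell-g}\epsilon^{7g}$. With $\zeta=2c_0\epsilon^7/\delta^2<1/4$, it follows that

$$\|\Psi(t_\ell)U_p\|\le\frac{c_0}{\delta}\big[\gamma\delta(1-\epsilon^9)\big]^\ell\sum_{\mathcal I\text{ viable}}\zeta^{\ell-|\mathcal I|}.\tag{7}$$

We show that the growth rate of the last sum is of second order in $\zeta$. Let $s_k$ be the sum of $\zeta^{k-|\mathcal I|}$ over viable sets with largest element $k$. Put $s_0=1$ and $\bar s_k=\max_{j\le k}s_j$. Let $\alpha_k\in\{0,1\}$ indicate that $q_k$ and $q_{k-1}$ differ in type, and let $\beta_k$ indicate the same for $q_k$ and $q_{k-2}$. Then $s_1=1$, $s_2=\alpha_2+\zeta$, and

$$s_k\le\alpha_ks_{k-1}+\beta_k\zeta s_{k-2}+2\zeta^2\bar s_{k-1}\qquad(k\ge3).$$

There are only two types, so for $k\ge3$ one of $\alpha_k,\alpha_{k-1},\beta_k$ vanishes.

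- If $\alpha_k=0$, then $s_k\le\bar s_{k-1}/2$. This holds for $k=2$ as well.
- If $\alpha_{k-1}=0$, the previous case gives $s_k\le(\frac12+\zeta+2\zeta^2)\bar s_{k-1}\le\bar s_{k-1}$.
- If $\beta_k=0$, then $s_k\le(1+2\zeta^2)\bar s_{k-1}$.

The sum in (7) equals $\sum_{k=0}^{\ell}s_k\zeta^{\ell-k}$, so it is at most $4(1+2\zeta^2)^\ell$. Since $2\zeta^2=8\cdot10^{78}\epsilon^{14}\le\epsilon^9/2$, we obtain

$$\|\Psi(t_\ell)U_p\|\le(4c_0/\delta)\big[\gamma\delta(1-\epsilon^9/2)\big]^\ell.$$

Part 3 of Lemma 2 gives $\|\Psi(t_\ell)y_{pq}\|\le\sqrt N\epsilon^{7\lfloor\ell/3\rfloor}$, and $\epsilon^7<(\delta/2)^3$.

Now $h^0=\sqrt N\sum_pU_p\mathbf 1+\sum_{p<q}y_{pq}$. The norm $\|\Psi(t)h^0\|$ is nonincreasing, and $e^{\rho t}\le10^9\delta^{-\ell}$ on $[t_\ell,t_{\ell+1})$. On that interval, therefore,

$$e^{\rho t}\|\Psi(t)h^0\|\le C\big[\gamma(1-\epsilon^9/2)\big]^\ell,$$

with $C$ depending only on $N$. Since $\ell\ge t/9-1$, Lemma 3 completes the proof. ∎

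### B. Three Graphs from a Matrix Group

Take an instance $g_*$ of Lemma 5. Fix a multiple $m$ of $3$ and a list $H_0,\dots,H_{m-1}$ whose entries are exactly the matrices $I$, $G_j$ and $G_j^{-\mathrm T}$, with repetitions allowed and $H_0=H_1=H_{m-1}=I$.

On the cycle $\mathbb Z_m$, call the edge $\{m-1,0\}$ *special* and all other edges *ordinary*. Give the ordinary step $v\to v+1$ the value $H_{v+1}H_v^{-1}$. Give the reverse step the transposed value, which equals

$$H_v(H_v^{\mathrm T}H_v)^{-1}(H_{v+1}^{\mathrm T}H_{v+1})H_{v+1}^{-1}.$$

The *value* of an ordinary walk is the product of its step values, with later steps on the left. An ordinary walk from $v$ to $v'$ thus has value in $H_{v'}\mathcal HH_v^{-1}$. In particular, its value lies in $\mathcal H$ when $v,v'\in\{0,m-1\}$. The excursion from $0$ straight to $v$ and back has value $H_v^{\mathrm T}H_v$, so concatenated excursions realize every element of $\mathcal H$.

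We next attach to each step a linear map on $\mathbb R^{8\times8}$, using the standard lifting to positive semidefinite matrices (see [19]). An ordinary step of value $g$ acts by

$$X\mapsto\tilde gX\tilde g^{\mathrm T},\qquad\tilde g=\mathrm{diag}\{g,I_4\}.$$

Put $\nu=\|g_*\|_F^2\ge4$ and

$$Z_0=\begin{bmatrix}I\\I\end{bmatrix}\begin{bmatrix}I\\I\end{bmatrix}^{\mathrm T},\qquad Z_{m-1}=\frac1\nu\begin{bmatrix}I\\-g_*\end{bmatrix}\begin{bmatrix}I\\-g_*\end{bmatrix}^{\mathrm T}.$$

Both traces lie in $[1,8]$. A special step $v\to v'$ acts by $X\mapsto\langle Z_v,X\rangle Z_{v'}$. On every edge, the maps for the two directions are adjoint.

The *weight* of a walk is the trace of the image of $I_8$ under its composed map. The special steps cut a walk into ordinary segments, possibly of length zero. A segment between two special steps is *inner*. A walk is *fatal* if some inner segment has distinct endpoints and value $g_*$.

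**Lemma 7.** The map of a fatal walk is zero. There is $\vartheta\in(0,1)$, independent of $g_*$, such that every other walk of length $k$ has weight at least $\vartheta^k$.

*Proof.* An inner segment from $v$ to $v'$ with value $g\in\mathcal H$ contributes the scalar factor $\langle Z_{v'},\tilde gZ_v\tilde g^{\mathrm T}\rangle$. This equals

$$\|g-g_*\|_F^2/\nu,\qquad\|g+I\|_F^2,\qquad\text{or}\qquad\|g+g_*^2\|_F^2/\nu^2,$$

according as $v\ne v'$, $v=v'=0$, or $v=v'=m-1$. The first assertion follows. The last two factors are nonzero by the congruences in Lemma 5.

For distinct integer matrices $g,g'$ with $g\neq0$,

$$\|g'\|_F\le\|g\|_F+\|g-g'\|_F\le2\|g\|_F\|g-g'\|_F.$$

Also $\|g_*^2\|_F\ge\nu/2$, because $g_*$ is symmetric of order $4$. Every nonzero inner factor is therefore at least $1/(16\|g\|_F^2)\ge1/(64\|g\|^2)$.

The first and last segments contribute factors $\langle Z_v,\tilde g\tilde g^{\mathrm T}\rangle$ and $\mathrm{tr}(\tilde gZ_v\tilde g^{\mathrm T})$, each at least $\|\tilde g^{-1}\|^{-2}$. A walk without special steps has weight $\|\tilde g\|_F^2\ge1$. If $\Theta\ge1$ bounds the norms of all step values and their inverses, then $\vartheta=1/(64\Theta^2)$ works. ∎

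Name the three modes by the residues modulo $3$. For mode $q$, identify $\mathbb R^d$, $d=64m/3$, with $\bigoplus_{v\equiv q}\mathbb R^{8\times8}$. If $q\ne p$, each vertex $v\equiv p$ has exactly one neighbor $v'\equiv q$. Let $C_{qp}$ send block $v$ to block $v'$ by the map of that step.

Then $C_{pq}=C_{qp}^{\mathrm T}$, and the entries are rational and bounded independently of $g_*$. Hence a fixed rational $\delta_1\in(0,1)$ makes $R_{pq}=\delta_1C_{pq}$ satisfy (4) for every instance. Lemma 2 now provides three graphs.

A starting vertex $v\equiv0$ and a mode sequence $0,p_1,\dots,p_r,0$ determine a walk of length at most $r+1$, where a repeated mode produces no step. Let $\iota\in\mathbb R^d$ have all blocks equal to $I_8$, and put $\xi=U_0\iota\in\mathbf 1^\perp$. Since $P_0\xi=\xi$,

$$\xi^{\mathrm T}P_{p_r}\cdots P_{p_1}\xi=\iota^{\mathrm T}R_{0p_r}\cdots R_{p_10}\,\iota.$$

The right side is the sum, over starting vertices, of the weight of the walk multiplied by $\delta_1^{\text{length}}$. All terms are nonnegative.

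Fix an integer $b\ge4/(\delta_1\vartheta)$ and put $\rho_0=\ln b$. This constant does not depend on the instance. Suppose $\rho\ge\rho_0$ and all $\tau_k\ge1$. By Lemmas 1 and 7, the solution of (3) with $x(0)=\xi$ satisfies

$$\xi^{\mathrm T}\tilde x(t_\ell)\ge\delta_1\vartheta\,4^\ell\Pr(\mathcal W_\ell\text{ is not fatal}).\tag{8}$$

Here $\mathcal W_\ell$ is the walk from vertex $0$ determined by the random sequence $0,q_{k_1},\dots,q_{k_r},0$.

## V. Synchronization under Joint Connectivity Condition

### A. Inter-Connected Nonlinear Systems

**Theorem 1.** Let $\rho=\ln10$, $T_{\min}=7$ and $T=16$. There is a computable sequence of cluster families with $Q=5$, each satisfying one of the following alternatives, such that no algorithm determines which one holds.

(a) Every $\phi\ge1$ is robustly synchronizing.

(b) Under some periodic admissible signal, (3) has a solution with unbounded synchronization error for every sufficiently large $\phi$.

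In particular, Problem 1 is undecidable for five graphs.

**Corollary 1.** With the parameters of Theorem 1, the following hold.

1. The five-graph families with a positive answer to Problem 1 are not recursively enumerable.
2. For every computable $\chi:\mathbb N\to\mathbb N$, there is a five-graph cluster family on some number $N$ of nodes that satisfies (b), although every $\phi\in[1,\chi(N)]$ is robustly synchronizing.

**Remark 1.** Part 1 applies to any sufficient condition that a finite computation can confirm, such as feasibility of some member of a computable hierarchy of rational matrix inequalities. Every such condition misses a network that strong coupling does synchronize. In particular, no checkable replacement for [1, Assumption 4] is necessary and sufficient for the property in Problem 1.

### B. Inter-Connected Linear Systems

**Theorem 2.** Let $T_{\min}=1$ and $T=4$, and let $\rho_0$ be the constant of Section IV-B. There is a computable sequence of cluster families with $Q=3$, each satisfying one of the following alternatives, such that no algorithm determines which one holds.

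(a) There is a periodic admissible signal under which, for each $\rho$, (3) synchronizes for all sufficiently large $\phi$. Under the same signal, for each stabilizable $(A,B)$ and each $\phi>0$, (1) synchronizes for some $K$.

(b) For every $\rho\ge\rho_0$, every admissible signal and every $\phi>0$, (3) has a solution with unbounded synchronization error.

In particular, Problem 2 with $\rho=\rho_0$ is undecidable for three graphs. So is the existence of any admissible signal, periodic or not, and any $\phi>0$ for which (3) synchronizes.

**Corollary 2.** For every computable $\chi:\mathbb N\to\mathbb N$, there is a three-graph cluster family on some number $N$ of nodes that satisfies Theorem 2(a), although (3) with $\rho=\rho_0$ fails to synchronize for every $\sigma\in\Sigma(1,4)$ and every $\phi\le\chi(N)$.

### C. Two Topologies

**Theorem 3.** Let $\mathcal G_1,\mathcal G_2$ be any disconnected undirected graphs with connected union. Let $0<T_{\min}<T$ and $c=\|P_1P_2-J\|$.

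1. Problem 1 has a positive answer if and only if $ce^{\rho T}<1$.
2. Problem 2 has a positive answer if and only if $ce^{\rho T_{\min}}<1$.

The number $c$ is algebraic and computable from the graphs. Both problems are therefore decidable for two graphs when $e^{\rho T}$ and $e^{\rho T_{\min}}$ are rational, as they are for the parameters above.

**Remark 2.** The networks in Theorems 1 and 2 are very large. Their size must be unbounded, since there are finitely many unweighted graphs on $N$ nodes. The proof of Theorem 1 uses the exact balance $e^{8\rho}\delta=1$, and the decay rate it gives tends to zero as $\phi\to\infty$. Theorem 2 needs no such balance, since its alternatives are separated for all $\rho\ge\rho_0$.

## VI. Proof of the Main Results

### A. Analysis for Five Graphs

*Proof of Theorem 1.* Use the graphs of Section IV-A. If no product is accepted, then $\gamma=1$, and Lemma 6 gives (a).

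Suppose $W$ is accepted, and write $M_3W=M_{j_r}\cdots M_{j_1}$. This matrix has the eigenvector $\pi$ with eigenvalue $\lambda=18\eta^{\mathrm T}W\pi>1$. Choose spokes $i_k\notin\{j_{k-1},j_k\}$, with indices modulo $r$. Repeat the modes

$$i_1,4,j_1,5,\ i_2,4,j_2,5,\ \dots,\ i_r,4,j_r,5$$

with a constant dwell time $\tau\in[7,8)$. Any three consecutive modes are distinct, and every window of length $16$ meets three intervals. The signal is therefore admissible.

By (5) and Lemma 2, the product of the projections over one period has the eigenvalue $\lambda\delta^{4r}$ on $\mathbf 1^\perp$. Choose $\tau$ so close to $8$ that $\lambda\,10^{4r(\tau-8)}>1$. As $\phi\to\infty$, the monodromy matrix of (3) on $\mathbf 1^\perp$ tends to a matrix having this number as an eigenvalue. Continuity of the spectral radius gives (b).

The alternatives exclude each other, so Lemma 4 completes the proof. ∎

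*Proof of Corollary 1.* The automata that accept a product are recursively enumerable. If the positive instances of Problem 1 were enumerable, the automata that accept nothing would be too. This contradicts Lemma 4 and proves part 1.

Suppose part 2 fails for some $\chi$. By Lemma 6, every instance with $\ell_*<\infty$ then satisfies

$$18^{1/(\ell_*+1)}\Big(1-\tfrac12e^{-9\kappa\chi(N)}\Big)\ge1.$$

This gives an upper bound on $\ell_*$ that is computable from the instance. Testing all products up to that length would decide the problem of Lemma 4. ∎

### B. Analysis for Three Graphs

*Proof of Theorem 2.* Use the graphs of Section IV-B. If $g_*\notin\mathcal H$, no walk is fatal, and (8) gives (b).

Suppose $g_*\in\mathcal H$. Then $g_*$ is the value of a concatenation of excursions to vertices $v_1,\dots,v_k\ge2$. Writing $+$ and $-$ for forward and backward steps, the sequence

$$+\ (+^{v_1}-^{v_1})\cdots(+^{v_k}-^{v_k})\ +^{m}$$

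defines a fatal walk when started at $m-1$. Its net displacement is $m+1\equiv1\pmod m$. If it is repeated $m$ times from any vertex, one repetition starts at $m-1$, so the whole walk is fatal.

Let $\ell$ be the length of this repeated sequence, and let $q_1,\dots,q_\ell$ be its partial sums modulo $3$. Then $q_\ell=0$. Extend these modes periodically with unit dwell time. Neither $+-+$ nor $-+-$ occurs, so any four consecutive modes include all three. The signal is thus admissible.

Put $\Pi=P_{q_\ell}\cdots P_{q_1}$. Lemmas 2 and 7 give $\Pi U_0=0$, and part 4 of Lemma 2 gives $\Pi\mathbf 1^\perp\subset\mathrm{Ran}(U_0)$. Hence $\Pi^2=0$ on $\mathbf 1^\perp$. As $\phi\to\infty$, the monodromy matrix of (3) tends to $e^{\rho\ell}\Pi$, so its spectral radius on $\mathbf 1^\perp$ tends to zero.

For (1), the transition matrix over a unit interval in mode $q$ is

$$P_q\otimes e^{A}+(I-P_q)\otimes e^{A-\phi\kappa BK}.$$

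For a controllable pair, $\|e^{A-\phi\kappa BK}\|$ can be made arbitrarily small by the choice of $K$; see [6, Lemma 3], restated in [7, Eq. (39)]. The monodromy matrix on $\mathbf 1^\perp\otimes\mathbb R^n$ is then arbitrarily close to the nilpotent matrix $\Pi\otimes e^{A\ell}$.

For a stabilizable pair, apply this argument to the controllable part of the Kalman decomposition. The monodromy matrix is block triangular, and its remaining diagonal block is $I\otimes e^{A_u\ell}$ with $A_u$ Hurwitz. This proves (a), and Lemma 5 completes the proof. ∎

*Proof of Corollary 2.* Suppose the statement fails for $\chi$. Then, whenever $g_*\in\mathcal H$, some admissible signal and some $\phi\le\chi(N)$ synchronize (3) with $\rho=\rho_0$. We derive a computable bound on the length of a walk with value $g_*$.

Since $\|L_q\|=\kappa$ and $\rho_0>1$, synchronization requires $\kappa\phi\ge1$. Also $1\le\tau_k<4$. Thus both $\epsilon_k$ and $1-\epsilon_k$ are at least $\underline\epsilon=e^{-4\kappa\chi(N)}$. Compute an integer $\ell_0\ge4m$ with $\underline\epsilon^{4m}\ge2^{-\ell_0}$.

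Any four consecutive modes include all three. Among any $4m$ consecutive indices, some pattern of deletions therefore produces $m$ forward steps from the current vertex. These steps cross the special edge. Conditionally on the past, this pattern has probability at least $2^{-\ell_0}$.

Let $\ell$ be a multiple of $\ell_0$. With probability at least $2^{-\ell}$, the walk $\mathcal W_\ell$ crosses the special edge during each successive block of $\ell_0$ indices. All its inner segments then have length at most $2\ell_0$.

If no ordinary walk of length at most $2\ell_0$ between $0$ and $m-1$ had value $g_*$, then (8) would give $\xi^{\mathrm T}\tilde x(t_\ell)\ge\delta_1\vartheta2^\ell$, contradicting synchronization. Searching these finitely many walks would therefore decide whether $g_*\in\mathcal H$, contrary to Lemma 5. ∎

### C. Analysis for Two Graphs

*Proof of Theorem 3.* The admissible signals are those that alternate with $T_{\min}\le\tau_k<T$. Write $\mathbf F(x)=(f(x_i))_i$, and let $\bar x$ be the mean state. Then

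$$\dot{\tilde x}=-\phi(L_\sigma\otimes I)\tilde x+((I-J)\otimes I)\big(\mathbf F(x)-\mathbf 1\otimes f(\bar x)\big).$$

The last term has norm at most $\rho\|\tilde x\|$, so $\|\tilde x\|$ grows at rate at most $\rho$. For large $\phi$ and $s=\phi^{-1/2}$, variation of constants gives

$$\|\tilde x(t_k+s)\|\le\Big(\big\|e^{-\sqrt\phi L_1}e^{-\sqrt\phi L_2}-J\big\|+2\rho se^{2\rho s}\Big)\|\tilde x(t_k-s)\|.$$

The factor tends to $c$ as $\phi\to\infty$. Each switching interval thus multiplies the error by at most $(c+o(1))e^{\rho\tau_k}$, uniformly in $f$ and $\sigma$. This proves both sufficiency statements, taking $\tau_k\equiv T_{\min}$ for the second.

For necessity, restrict all matrices to $\mathbf 1^\perp$. Take a constant dwell time $\tau$ and put $E_q=e^{-\phi\tau L_q/2}$. The monodromy matrix $e^{2\rho\tau}E_2^2E_1^2$ of (3) has spectral radius

$$e^{2\rho\tau}\|E_2E_1\|^2\ge e^{2\rho\tau}\|P_2E_2E_1P_1\|^2=(ce^{\rho\tau})^2.\tag{9}$$

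Robust synchronization at rate $\lambda$ forces $ce^{\rho\tau}\le e^{-\lambda\tau}$ for all $\tau\in[T_{\min},T)$. Letting $\tau\to T$ gives $ce^{\rho T}<1$.

Finally, suppose $ce^{\rho T_{\min}}\ge1$. By (9), the constant dwell time $T_{\min}$ fails for every $\phi$. Any other periodic signal has $2k$ switches in a period $T'>2kT_{\min}$, for some $k$. Its limiting monodromy matrix has spectral radius $e^{\rho T'}c^{2k}>1$, so it fails for all large $\phi$. ∎

## VII. Conclusion

Over unweighted undirected graphs, verifying synchronization by strong coupling is undecidable with five topologies, and designing a synchronizing signal is undecidable with three. In both settings the relevant coupling strengths have no computable bound in the network size. With two topologies, the single number $\|P_1P_2-J\|$ answers both problems. We do not know whether verification is decidable for three or four topologies, or whether either problem remains undecidable for graphs of bounded degree.

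## Appendix A: Proof of Lemma 2

Call $z_q$ and the $y_{pq}$, $p\ne q$, the coordinates *kept* by mode $q$. Let $\mathrm{Av}_q$ denote the uniform average over all other coordinates. Independence of the signs gives

$$\mathrm{Av}_q\mu=1,\qquad\mathrm{Av}_q(\mu z_p)=R_{pq}z_q\quad(p\ne q).$$

Every clique therefore has $\kappa=D\,2^{d(Q-1)+\binom{Q-1}2}$ nodes, and $z_q$ is uniformly distributed over the nodes. For $h\in\mathbb R^N$, let $\bar h(z,y)$ be its mean over the nodes with label $(z,y)$. Then

$$P_qh=\mathrm{Av}_q(\mu\bar h).\tag{10}$$

Parts 2 and 3 follow directly.

The sign $y_{pq}$ is constant along the edges of $\mathcal G_p\cup\mathcal G_q$, so this union is disconnected. A vector in the kernels of three of the Laplacians is a function of the label. Every label occurs, and no coordinate is kept by three modes, so this function is constant. This proves part 1.

For $p\ne q$, (10) sends a function of $(z_p,y)$ to a function of $(z_q,y)$ that is affine in $z_q$. Dependence on a sign $y_{pp'}$ is removed by any third mode. It never returns, because $\mu$ does not involve $y$. A product as in part 4 therefore returns an affine function of $z_q$ alone. Projections preserve the mean, so the constant term vanishes on $\mathbf 1^\perp$. ∎

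## Appendix B: Proof of Lemma 3

Write $i\prec j$ if the label of $j$ arises from that of $i$ by raising one sign from $-1$ to $1$. These pairs form a connected graph on the nodes. Call $h$ *increasing* if $h_i\le h_j$ whenever $i\prec j$.

We first show that $P_q$ preserves increasing vectors. If $h$ is increasing, so is $\bar h$. Raising a coordinate that is not kept leaves (10) unchanged. Raising a kept $y_{pq}$ does not alter $\mu$, and so cannot decrease (10). Raising the $a$-th sign of $z_q$ changes $\mu\bar h$ by

$$\mu'(\bar h'-\bar h)+2\sum_{p\ne q}(R_{qp}z_p)_a\,\bar h,$$

where primes denote the new values. The first term is nonnegative. The second has nonnegative average, because $R_{qp}\ge0$ and $\mathrm{Av}_q((z_p)_b\bar h)\ge0$ for each $b$. The claim follows.

Say that $h$ *dominates* $x$ if $\|x_j-x_i\|\le h_j-h_i$ whenever $i\prec j$. Equivalently, $(h_i+u^{\mathrm T}x_i)_i$ is increasing for every unit vector $u$. If $h$ dominates $x$, then $P_qh$ dominates $(P_q\otimes I)x$, and $\rho h$ dominates $\mathbf F(x)$. For $0<s\le1/(\phi\kappa)$, domination is therefore preserved by the Euler steps

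$$\begin{aligned}x^+&=(1-s\phi\kappa)x+s\mathbf F(x)+s\phi\kappa(P_q\otimes I)x,\\h^+&=(1-s\phi\kappa)h+s\rho h+s\phi\kappa P_qh.\end{aligned}$$

Letting $s\to0$ shows that it is preserved when $x$ solves (2) and $h$ solves (3).

Since $h^0_j-h^0_i=2$ for $i\prec j$, the vector $\|\tilde x(0)\|h^0$ dominates $x(0)$. Hence, for $i\prec j$,

$$\|x_j(t)-x_i(t)\|\le2e^{\rho t}\|\Psi(t)h^0\|\,\|\tilde x(0)\|.$$

Any two nodes are joined by a path of fewer than $N$ such pairs, and $\|\tilde x\|\le\sqrt N\max_{i,j}\|x_i-x_j\|$. ∎

## Appendix C: Proof of Lemma 5

By Sanov's theorem [20], $S=\begin{bmatrix}1&2\\0&1\end{bmatrix}$ and $S^{\mathrm T}$ freely generate a group. Its elements have even off-diagonal entries and diagonal entries congruent to $1$ modulo $4$.

The symmetric matrices $b_k=(S^{\mathrm T})^kS^k$, $k\ge1$, freely generate a subgroup. Indeed, in a reduced word in the $b_k$, powers of the same letter meet only in $b_kb_l^{-1}$ or $b_k^{-1}b_l$ with $k\ne l$, and there they leave a nonzero power.

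By the Novikov–Boone theorem [17, Ch. IV], there is a finitely presented group $\Lambda=\langle a_1,\dots,a_p\mid w_1,\dots,w_r\rangle$ with undecidable word problem. Let $\mathcal F$ be generated by $b_1,\dots,b_{2p+1}$, and put $b_*=b_{2p+1}$. For a word $w$ in the $a_i^{\pm1}$, let $\hat w\in\mathcal F$ be its image under $a_i\mapsto b_{2i-1}b_{2i}$.

Identify a pair $(x,x')\in\mathcal F\times\mathcal F$ with $\mathrm{diag}\{x,x'\}$. Let $\mathcal H$ be generated by the pairs

$$(b,b),\qquad(\hat w_j^{\mathrm T}b\,\hat w_j,\ b),\qquad b\in\{I,b_1,\dots,b_{2p+1}\},\quad1\le j\le r.$$

Each generator has the form $G^{\mathrm T}G$ with $G\in SL_4(\mathbb Z)$. Given $w$, put $g_*=(\hat w^{\mathrm T}b_*\hat w,\ b_*)$. This matrix is symmetric. The congruences hold because $\mathcal F$ is closed under transposition and lies in Sanov's group. It remains to show that $g_*\in\mathcal H$ exactly when $w=1$ in $\Lambda$.

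*Suppose $w=1$.* Since $\mathcal H$ contains the diagonal, $\mathcal N=\{x:(x,I)\in\mathcal H\}$ is normal in $\mathcal F$, and $(x,x')\in\mathcal H$ exactly when $x\equiv x'$ modulo $\mathcal N$. Both $\mathcal H$ and $\mathcal N$ are closed under transposition.

The generators with $b=I$ give $\hat w_j^{\mathrm T}\equiv\hat w_j^{-1}$. The other generators then show that $\hat w_j$ is central modulo $\mathcal N$. Now $\hat w$ is a product of conjugates of the $\hat w_j^{\pm1}$, so it is congruent to a product of the $\hat w_j^{\pm1}$ themselves. Thus $\hat w$ is central modulo $\mathcal N$ and $\hat w^{\mathrm T}\equiv\hat w^{-1}$. It follows that $\hat w^{\mathrm T}b_*\hat w\equiv b_*$, that is, $g_*\in\mathcal H$.

*Suppose $w\ne1$.* Let $\Lambda$ act on $\Lambda\sqcup\{o\}$ by left translation, fixing $o$. Every permutation is a product of two permutations of order at most two: on each finite or infinite cycle, $k\mapsto k+1$ is the composition of $k\mapsto-k$ and $k\mapsto1-k$.

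Since $\mathcal F$ is free, there is therefore a homomorphism $\psi$ from $\mathcal F$ to the permutations of $\Lambda\sqcup\{o\}$ such that $\psi(b_k)^2=1$ for all $k$, $\psi(b_{2i-1}b_{2i})=a_i$, and $\psi(b_*)$ is the transposition of $o$ and $1_\Lambda$.

The anti-homomorphisms $x\mapsto\psi(x^{\mathrm T})$ and $x\mapsto\psi(x)^{-1}$ agree on the generators, so they are equal. Also $\psi(\hat w_j)=1$. Every generator $(x,x')$ of $\mathcal H$, and hence every element, thus satisfies $\psi(x)=\psi(x')$. However, $\psi(\hat w^{\mathrm T}b_*\hat w)$ exchanges $o$ with $w^{-1}\ne1_\Lambda$, so it differs from $\psi(b_*)$. Therefore $g_*\notin\mathcal H$. ∎

## References

[1] J. Qin, Q. Ma, X. Yu, and L. Wang, "On synchronization of dynamical systems over directed switching topologies: An algebraic and geometric perspective," arXiv:1807.07840, 2018.

[2] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, vol. 48, 2003.

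[3] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[4] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] T. Yang, Z. Meng, G. Shi, Y. Hong, and K. H. Johansson, "Network synchronization with nonlinear dynamics and switching interactions," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[6] X. Wang, J. Zhu, and J. Feng, "A new characteristic of switching topology and synchronization of linear multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[8] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

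[9] V. D. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," *SIAM J. Control Optim.*, vol. 52, 2014.

[10] P.-Y. Chevalier, J. M. Hendrickx, and R. M. Jungers, "Reachability of consensus and synchronizing automata," arXiv:1505.00144, 2015.

[11] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, 2000.

[12] M. S. Paterson, "Unsolvability in 3×3 matrices," *Stud. Appl. Math.*, vol. 49, 1970.

[13] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Syst.*, vol. 10, 1997.

[14] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu, "Mortality is undecidable for 2×2 integer matrices," arXiv:2611.06562, 2026.

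[15] "Uniform stability of continuous-time switched linear systems is undecidable," preprint, arXiv:2612.44214.

[16] G. Rote, "Probabilistic finite automaton emptiness is undecidable for a fixed automaton," arXiv:2412.05198, 2024.

[17] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977.

[18] J. Belk and R. W. McGrail, "The word problem for finitely presented quandles is undecidable," in *Proc. WoLLIC*, 2015.

[19] V. D. Blondel and Y. Nesterov, "Computationally efficient approximations of the joint spectral radius," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2005.

[20] I. N. Sanov, "A property of a representation of a free group," *Dokl. Akad. Nauk SSSR*, vol. 57, 1947.
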